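# A short proof of the constraint qualification-free optimality criterion for linear second-order cone programming

Claude

*Autonomous unpublished manuscript*

**Keywords:** second-order cone programming; constraint qualification; optimality conditions; immobile indices

**AMS Classification:** 90C25; 90C46

**Abstract.** A linear second-order cone program may have no Lagrange multipliers at an optimal solution. Kostyukova and Tchemisova proved that optimality is nevertheless equivalent to the existence of a finite array of generalized multipliers. We give a short proof of their theorem, including its bound on the size of the array. One separation produces a sequence of approximate multipliers. We sort its blocks by size and obtain each row of the array by a division and a passage to the limit. The proof uses no regularization procedure, auxiliary optimization problem or Slater-type duality theorem. We also deduce the companion criterion based on immobile indices, under a condition on the reference point that can always be met and cannot be dropped.

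## 1. Introduction

Linear second-order cone programming (SOCP) is the part of conic optimization in which affine functions of the variables are required to lie in Lorentz cones. It includes linear and convex quadratic programming, and its theory is surveyed in [1].

The Karush-Kuhn-Tucker (KKT) conditions characterize the solutions of such a problem under a *constraint qualification* (CQ), such as the Slater condition. Without one they can fail [2]. Two kinds of CQ-free conditions are then available. *Sequential* conditions ask that the KKT relations hold in the limit [3, 4]. *Ordinary* conditions ask that finitely many vectors satisfy finitely many exact relations.

The main result of Kostyukova and Tchemisova [5, Theorem 4] is a CQ-free criterion of the second kind. Its proof regularizes the constraints through a succession of auxiliary problems and applies the KKT theorem, under a generalized Slater condition, to each of them. This is a form of the facial reduction of Borwein and Wolkowicz [6]. The shortest general treatment that we know is due to Liu and Pataki [7]. Lourenço, Muramatsu and Tsuchiya [8, 9] showed that one reduction per Lorentz cone suffices, and Hu [10] recently used facial reduction to construct an exact dual that is itself an SOCP. In all these arguments the cones are modified repeatedly, until a duality or strong separation theorem becomes applicable.

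In this paper we prove the criterion without such a procedure. The observation is that a single sequence of approximate multipliers already determines all the modified cones and the order in which they are needed. The rows of the certificate can therefore be obtained independently of one another. From convex analysis we use only the separation of a point from a closed cone and the closedness of linear images of polyhedral cones.

Section 2 fixes the notation. Section 3 contains the criterion and its proof. In Section 4 we deduce the other criterion of [5], and Section 5 gives two examples. Section 6 compares the proof with earlier arguments and credits its ingredients. Section 7 concludes.

## 2. Problem statement and basic notions

Let $I$ be a finite set, let $b\in\mathbb R^n$, and let $A_i\in\mathbb R^{(m_i+1)\times n}$ and $c(i)\in\mathbb R^{m_i+1}$ for $i\in I$. We study the problem

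$$
\textbf{SOCP}:\qquad \max\ b^\top x\quad\text{s.t.}\quad z(i,x):=A_ix+c(i)\in K_i,\quad i\in I,
$$

where $K_i:=\{z=(z_0,z_*)\in\mathbb R\times\mathbb R^{m_i}:\|z_*\|\le z_0\}$. Its feasible set $X$ is assumed nonempty. The indices *active* at $x\in X$ and the *immobile* indices form the sets

$$
I_a(x):=\{i\in I:\|z_*(i,x)\|=z_0(i,x)\},\qquad I_0:=\bigcap_{x\in X}I_a(x).
$$

Put $\mathcal R_i:=\operatorname{diag}(1,-1,\dots,-1)$, so that $\mathcal R_iK_i=K_i$. Empty sums are zero.

We use two textbook facts about finite-dimensional spaces [11, Corollary 11.7.1 and Theorem 19.3].

**(F1)** If $C$ is a nonempty convex cone and $v\notin\operatorname{cl}C$, then some $h$ satisfies $h^\top v<0\le h^\top w$ for all $w\in C$.

**(F2)** A linear image of a polyhedral cone is closed.

The following properties of $K_i$ are also standard.

**Proposition 1.** *(a) A vector $z$ belongs to $K_i$ iff $z^\top u\ge0$ for all $u\in K_i$.*

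*(b) If $z,u\in K_i$, $u\ne\mathbf 0$ and $z^\top u=0$, then $\|z_*\|=z_0$ and $z$ is a nonnegative multiple of $\mathcal R_iu$.*

**Proof.** In both parts we may scale $u$ so that $u_0=1$. Part (a) holds because the minimum of $z_0+z_*^\top u_*$ over $\|u_*\|\le1$ is $z_0-\|z_*\|$. In (b) we have $z_*^\top u_*=-z_0$, and so

$$
0\le\|z_*+z_0u_*\|^2\le\|z_*\|^2-z_0^2\le0 .
$$

Hence $\|z_*\|=z_0$ and $z=z_0\mathcal R_iu$. □

## 3. The CQ-free optimality criterion

Following [5], we say that vectors $\pi(0,i),\dots,\pi(k_0,i)\in\mathbb R^{m_i+1}$ satisfy **Condition (A)** if either all of them vanish, or the first nonzero one, $\pi(q_i,i)$, satisfies

$$
\pi(q_i,i)\in K_i,\qquad \pi(k,i)^\top\mathcal R_i\,\pi(q_i,i)\ge0\quad\text{for } q_i<k\le k_0 .
$$

The next statement is Theorem 4 of [5], together with the sharper bound given there in Remark 1.

**Theorem 1.** *Let $x^0\in X$ and $I_a:=I_a(x^0)$. Then $x^0$ is optimal in* (**SOCP**) *iff there are an integer $k_0$ with $0\le k_0\le|I_a|$ and vectors $\pi(k,i)$, $0\le k\le k_0$, $i\in I_a$, that satisfy Condition (A) for each $i\in I_a$ and the relations*

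$$
\sum_{i\in I_a}A_i^\top\pi(k,i)=\begin{cases}\mathbf 0,&k<k_0,\\-b,&k=k_0,\end{cases}\tag{1}
$$

$$
z(i,x^0)^\top\pi(k,i)=0,\qquad 0\le k\le k_0,\ i\in I_a.\tag{2}
$$

*For an optimal $x^0$ one can take $k_0\le|I_0|$.*

**Proof.** *Sufficiency.* Fix $x\in X$ and put $\sigma_{ki}:=z(i,x)^\top\pi(k,i)$. By (2), $\sigma_{ki}=(x-x^0)^\top A_i^\top\pi(k,i)$. Thus (1) gives

$$
\sum_{i\in I_a}\sigma_{ki}=0\quad(k<k_0),\qquad \sum_{i\in I_a}\sigma_{k_0i}=b^\top(x^0-x).\tag{3}
$$

We claim that $\sigma_{ki}\ge0$ whenever $\sigma_{li}=0$ for all $l<k$. If $\pi(l,i)=\mathbf 0$ for all $l<k$, this holds because $\pi(k,i)\in K_i$. Otherwise $q_i<k$ and $\sigma_{q_ii}=0$. Then $z(i,x)$ is a nonnegative multiple of $\mathcal R_i\pi(q_i,i)$ by Proposition 1(b), and Condition (A) gives the claim.

Nonnegative numbers with zero sum all vanish. So the claim and (3) yield, by induction on $k$,

$$
z(i,x)^\top\pi(k,i)=0\quad(k<k_0),\qquad z(i,x)^\top\pi(k_0,i)\ge0\tag{4}
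$$

for all $i\in I_a$. By (3), $b^\top x\le b^\top x^0$.

*Necessity.* Let $x^0$ be optimal, and let $e_i$ be the unit vectors of $\mathbb R^{I_a}$. Define linear maps $M_i$ into $\mathbb R^n\times\mathbb R^{I_a}$ and a vector $v$ by

$$
M_iy:=\big(A_i^\top y,\ (z(i,x^0)^\top y)\,e_i\big),\qquad v:=(-b,\mathbf 0).
$$

Together, (1) and (2) say that

$$
\sum_{i\in I_a}M_i\pi(k,i)=v_k,\qquad\text{where } v_k:=\mathbf 0\ \ (k<k_0),\quad v_{k_0}:=v.\tag{5}
$$

*Step 1: separate.* The vector $v$ lies in the closure of the cone $\sum_{i\in I_a}M_iK_i$. Otherwise (F1) and Proposition 1(a) give $h=(d,\tau)$ with $b^\top d>0$ and $A_id+\tau_iz(i,x^0)\in K_i$ for all $i\in I_a$. For small $\varepsilon>0$ we then have

$$
z(i,x^0+\varepsilon d)=(1-\varepsilon\tau_i)\,z(i,x^0)+\varepsilon\big(A_id+\tau_iz(i,x^0)\big)\in K_i,\qquad i\in I_a,
$$

and the inactive constraints hold by continuity. So $x^0+\varepsilon d$ is feasible and better than $x^0$, a contradiction.

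Consequently there are numbers $r_i^s\ge0$ and vectors $u_i^s$ in the compact set $\{u\in K_i:u_0=1\}$ such that

$$
\sum_{i\in I_a}r_i^s\,M_iu_i^s\longrightarrow v\qquad(s\to\infty).\tag{6}
$$

*Step 2: sort.* Pass to a subsequence and rename the active indices $0,\dots,p-1$, where $p=|I_a|$, so that

$$
r_0^s\ge r_1^s\ge\dots\ge r_{p-1}^s\quad\text{for all } s,
$$

each $r_i^s$ has a limit in $[0,\infty]$, and each $u_i^s$ has a limit $u(i)\in K_i\setminus\{\mathbf 0\}$. Let $k_0\le p$ be the number of infinite limits, so that $r_i^s\to\infty$ exactly when $i<k_0$. By Proposition 1(a), the half-space

$$
H_i:=\{y:\ y^\top\mathcal R_iu(i)\ge0\}
$$

contains $K_i$.

*Step 3: divide.* Fix any $k\in\{0,\dots,k_0\}$. Put $t^s:=r_k^s$ if $k<k_0$, and $t^s:=1$ if $k=k_0$. In both cases $t^s>0$ for large $s$, $v/t^s\to v_k$, and the ratios $r_i^s/t^s$ with $i\ge k$ are bounded. Along a subsequence these ratios converge, and we set

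$$
\pi(k,i):=\Big(\lim_s\frac{r_i^s}{t^s}\Big)\,u(i),\qquad i\ge k.\tag{7}
$$

Dividing (6) by $t^s$, we obtain

$$
\sum_{i<k}\frac{r_i^s}{t^s}\,M_iu_i^s\longrightarrow v_k-\sum_{i\ge k}M_i\pi(k,i).
$$

The left-hand side lies in $\sum_{i<k}M_iH_i$. This set is a linear image of a product of half-spaces, so it is closed by (F2). The limit therefore equals $\sum_{i<k}M_i\pi(k,i)$ for some vectors $\pi(k,i)\in H_i$, $i<k$. This is (5).

It remains to check Condition (A) and the sharper bound. By (7), $\pi(i,i)=u(i)\ne\mathbf 0$ when $i<k_0$. Hence, for every $i$, the first nonzero vector among $\pi(0,i),\dots,\pi(k_0,i)$, if there is one, has $k\le i$. By (7) it is a positive multiple of $u(i)$. Since all these vectors lie in $H_i$, Condition (A) holds.

Finally, for $i<k_0$, relation (4) with $k=i$ gives $z(i,x)^\top u(i)=0$ for every $x\in X$. By Proposition 1(b), $i\in I_0$. Thus $k_0\le|I_0|$. □

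**Remark 1.** The array produced by the proof is triangular: the vectors with $k\le i$ lie in $K_i$, and only those with $k>i$ may leave it. In particular, $\pi(k_0,i)\in K_i$ for every $i\in I_a\setminus I_0$. If the numbers $r_i^s$ are bounded, then $k_0=0$ and (7) gives ordinary KKT multipliers.

## 4. The criterion based on immobile indices

The other criterion of [5] uses a reference point $\tilde x\in X$ and the vectors $\gamma(i):=z(i,\tilde x)$, $i\in I_0$. There $\tilde x$ is *minimally active*, meaning that $I_a(\tilde x)=I_0$. The property that is needed is a different one:

$$
i\in I_0,\ \ \gamma(i)=\mathbf 0\quad\Longrightarrow\quad z(i,x)=\mathbf 0\ \text{ for all } x\in X.\tag{8}
$$

This condition is used implicitly in [5, Proposition 1], and Example 2 below shows that it cannot be omitted.

A minimally active point satisfying (8) always exists. For each $i\notin I_0$, choose a feasible point at which $i$ is inactive. For each $i\in I_0$, choose a feasible point, with $z(i,x)\neq\mathbf 0$ if possible. The average of these points has both properties.

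**Theorem 2** (cf. [5, Theorem 3]). *Let $\tilde x\in X$ satisfy (8). A point $x^0\in X$ is optimal in* (**SOCP**) *iff there are vectors $y(i)\in\mathbb R^{m_i+1}$, $i\in I$, such that*

$$
\sum_{i\in I}A_i^\top y(i)=-b,\qquad z(i,x^0)^\top y(i)=0\quad(i\in I),\tag{9}
$$

$$
y(i)\in K_i\quad(i\notin I_0),\qquad y(i)^\top\gamma(i)\ge0\quad(i\in I_0).\tag{10}
$$

*Necessity holds for every $\tilde x\in X$.*

**Proof.** *Sufficiency.* Let $x\in X$ and $i\in I_0$. Since $X$ is convex, the quadratic form $w^\top\mathcal R_iw$ vanishes at $z(i,x)$, at $\gamma(i)$ and at their midpoint. Hence $z(i,x)^\top\mathcal R_i\gamma(i)=0$. It follows that $z(i,x)$ is a nonnegative multiple of $\gamma(i)$, by Proposition 1(b) if $\gamma(i)\ne\mathbf 0$ and by (8) otherwise. Now (10) gives $z(i,x)^\top y(i)\ge0$ for all $i\in I$. By (9), the sum of these numbers is $b^\top(x^0-x)$.

*Necessity.* Take the array constructed in Theorem 1. Set $y(i):=\pi(k_0,i)$ for $i\in I_a$, and $y(i):=\mathbf 0$ otherwise. Then (9) follows from (1) and (2), while (10) follows from Remark 1 and from (4) with $x=\tilde x$. □

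## 5. Examples

**Example 1.** We illustrate the proof on a chain of squares, a familiar way of forcing many facial reduction steps (see [8] for related worst-case instances). Let $p\ge1$, $x=(x_1,\dots,x_p)$ and $I=\{0,\dots,p-1\}$. With the convention $x_0:=0$, consider

$$
\max\ 2x_p\quad\text{s.t.}\quad (1+x_i,\ 1-x_i,\ 2x_{i+1})\in K_i,\quad i\in I.
$$

The constraints say that $x_{i+1}^2\le x_i$. Hence $X=\{\mathbf 0\}$ and $I_0=I$.

For $s\ge1$ put $a_i:=s^{2^{p-i}-1}$, $0\le i\le p$, and

$$
y^s(i):=\Big(a_i+\frac1{4s},\ -a_i+\frac1{4s},\ -a_{i+1}\Big),\qquad i\in I.
$$

These vectors lie in $K_i$ because $a_i/s=a_{i+1}^2$. Moreover,

$$
z(i,x)^\top y^s(i)=\frac1{2s}+2a_ix_i-2a_{i+1}x_{i+1}.
$$

The linear terms sum to $-2x_p$, so (6) holds with $r_i^su_i^s=y^s(i)$. The blocks are already sorted and all of them diverge. Thus $k_0=p$ and $u(i)=(1,-1,0)$. In Step 3 one may take

$$
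\pi(i,i)=(1,-1,0),\qquad \pi(i+1,i)=(0,0,-1),\qquad i\in I,
$$

with all other vectors zero.

No shorter array exists. Indeed, (2) forces $\pi(k,i)=(\alpha_{ki},-\alpha_{ki},\beta_{ki})$. A nonzero vector of this form lies in $K_i$ only if $\alpha_{ki}>0$ and $\beta_{ki}=0$. From (1) we get $\beta_{k_0,p-1}=-1$, and $\beta_{ki}=-\alpha_{k,i+1}$ for $i<p-1$. Working down from $i=p-1$, we see that every $q_i$ is defined and

$$
k_0>q_{p-1}>\dots>q_0\ge0.
$$

So the bound $k_0\le|I_0|$ is attained.

**Example 2.** Consider $\max x$ subject to $(x,x)\in K_1\subset\mathbb R^2$. Here $X=[0,\infty)$ and $I_0=I=\{1\}$. The point $\tilde x=0$ is minimally active but violates (8). With this reference point, $x^0=0$ and $y(1)=(-1,0)$ satisfy (9) and (10), although the problem is unbounded. Thus [5, Theorem 3] should be read with (8) included. Theorem 1 involves no reference point and is unaffected.

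## 6. Comparison with arguments based on facial reduction

The table lists what the closest earlier arguments require. Only [5] states Theorem 1 itself. The other results would still have to be translated into Condition (A).

| Source | Construction | Main external tool | Bound on the number of reductions |
|---|---|---|---|
| [5, Theorem 4] | successive auxiliary programs | KKT theorem under a generalized Slater condition | one per immobile index |
| [7, Theorem 2] | descending chain of faces | alternative theorem for relative interiors, and Slater duality | two per cone, from the length of a chain of faces |
| [8, Proposition 8] | successive auxiliary primal-dual pairs | duality under a partially polyhedral Slater condition | one per cone |
| [9, Proposition 7] | maximal sequence of relaxations | closedness of the sum of a polyhedron and a convex set under a recession condition | one per cone |
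| Section 3 | one sorted sequence | (F1) and (F2) | one per immobile index |

In [5, 8, 9], the bound of one reduction per cone rests on a theorem that treats polyhedral and nonpolyhedral constraints together. Sorting removes the need for such a theorem. After division by $t^s$, the blocks with $i\ge k$ converge by compactness, and the remaining blocks need only (F2). There is also no regularity condition to verify, no equivalence of feasible sets to maintain and no termination argument. On the other hand, our proof passes to subsequences and does not provide an algorithm.

Several ingredients come from earlier work:

- The sufficiency argument is the usual weak duality proof for facial reduction sequences [7].
- Step 1 is the classical asymptotic Farkas argument, and (6) is a sequential optimality condition of the kind studied in [3, 4].
- Normalizing unbounded multipliers is the standard route to Fritz John conditions [12].
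- Enlarging a Lorentz cone to a half-space appears in [9] and, in dual form, in [5].
- A link between the rates of blocks along a central path and facial reduction was developed for semidefinite programs in [13].

What we have not found in earlier work is the combination in Steps 2 and 3: all the half-spaces are fixed at once from an arbitrary sequence (6), and that sequence is then divided by each of its divergent block sizes.

## 7. Conclusions

The CQ-free criterion of Kostyukova and Tchemisova for linear SOCP, with its sharp bound $k_0\le|I_0|$, follows from one separation, compactness and the closedness of polyhedral images. The proof also connects the sequential and ordinary forms of optimality conditions. The integer $k_0$ can be taken to be the number of divergent blocks in a subsequence of approximate multipliers, and each of those blocks has an immobile index.

## References

[1] Alizadeh, F., & Goldfarb, D. (2003). Second-order cone programming. *Mathematical Programming*, 95, 3-51.

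[2] Andersen, E. D., Roos, C., & Terlaky, T. (2002). Notes on duality in second order and p-order cone optimization. *Optimization*, 51(4), 627-643.

[3] Jeyakumar, V., Lee, G. M., & Dinh, N. (2003). New sequential Lagrange multiplier conditions characterizing optimality without constraint qualification for convex programs. *SIAM Journal on Optimization*, 14(2), 534-547.

[4] Andreani, R., Fukuda, E. H., Haeser, G., Santos, D. O., & Secchin, L. D. (2024). Optimality conditions for nonlinear second-order cone programming and symmetric cone programming. *Journal of Optimization Theory and Applications*, 200. doi:10.1007/s10957-023-02338-6.

[5] Kostyukova, O., & Tchemisova, T. (2024). Exploring constraint qualification-free optimality conditions for linear second-order cone programming. *An International Journal of Optimization and Control: Theories & Applications*, 14(3), 168-182.

[6] Borwein, J. M., & Wolkowicz, H. (1981). Facial reduction for a cone-convex programming problem. *Journal of the Australian Mathematical Society, Series A*, 30(3), 369-380.

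[7] Liu, M., & Pataki, G. (2018). Exact duals and short certificates of infeasibility and weak infeasibility in conic linear programming. *Mathematical Programming*, 167, 435-480. Numbering as in arXiv:1507.00290.

[8] Lourenço, B. F., Muramatsu, M., & Tsuchiya, T. (2018). Facial reduction and partial polyhedrality. *SIAM Journal on Optimization*, 28(3), 2304-2326. Numbering as in arXiv:1512.02549.

[9] Lourenço, B. F., Muramatsu, M., & Tsuchiya, T. (2016). Weak infeasibility in second order cone programming. *Optimization Letters*, 10, 1743-1755. Numbering as in arXiv:1509.05168.

[10] Hu, H. (2026). An exact dual for second-order cone programming using only Lorentz-cone constraints. arXiv:2609.06757.

[11] Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

[12] McShane, E. J. (1973). The Lagrange multiplier rule. *American Mathematical Monthly*, 80(8), 922-925.

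[13] Sremac, S., Woerdeman, H. J., & Wolkowicz, H. (2019). Error bounds and singularity degree in semidefinite programming. arXiv:1908.04357.
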